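# Wilks-Type Bounds at Every Count Level for Linear Poisson Models and Wavelet Domain Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratio tests on Poisson counts are usually calibrated by Wilks' theorem, which holds only in the high-count limit. We prove bounds that hold for independent counts of arbitrary intensities. Consider any $d$ linear constraints on the intensities, such as the vanishing of $d$ coefficients of an arbitrary wavelet, tested against the unrestricted alternative. Under the null hypothesis, the positive exponential moments of the deviance are at most those of $\chi^2_{2d}$. They also exceed those of $\chi^2_d$ by at most a factor depending only on $d$. Pearson's minimum chi-square statistic has mean at most $d$, which is sharp. A modified deviance with the usual $\chi^2_d$ limit exceeds $d+\sqrt{6dx}+2x$ with probability at most $e^{-x}$, whatever the unknown background and the number of pixels. The method also gives the exact minimax Pearson risk, namely $d$, over every $d$-dimensional closed convex cone of intensities containing a positive vector, and an oracle inequality for denoising with an arbitrary finite dictionary.

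## 1. Introduction

Let $\mathbf v=(v_i)_{i\in I}$ be independent counts on a finite set of pixels, with $v_i\sim\mathcal P(\lambda_i)$ and $\Lambda=(\lambda_i)\in\mathbb R_+^I$ unknown. Denoising by hypothesis tests keeps the wavelet coefficients of $\mathbf v$ that are significant at a chosen false positive rate (FPR). The difficulty is that their null law depends on both the wavelet and the background, and is far from normal when counts are low.

Zhang, Fadili, Starck and Digel [1] handle the biorthogonal Haar (Bi-Haar) wavelet by comparing its $p$-values with those of Haar. Their comparison concerns one coefficient on a constant background, whose level must be known or replaced by an estimate. Methods for other filters [2, 3, 4] also take the background as an input. Data-driven Bernstein thresholds [5] avoid this, one coefficient at a time.

The classical way to remove an unknown background, and to test $d$ coefficients together, is the likelihood ratio. At high counts its calibration is $\chi^2_d$ [6, 7]. This calibration can fail at low counts or near the positivity constraints [8], so one needs a finite-sample substitute. Those of [9, 10] require regularity or design conditions. The closest results without such conditions are the following.

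- R. Agrawal [11] bounded the moment generating function of the log-likelihood ratio by $(1-t)^{-d}$ for the *full* multinomial model with $d+1$ cells; see also [12]. Applied to a submodel, this bound counts pixels rather than parameters.
- For general linear models, universal portfolio arguments [13, 14] give thresholds with an additional term of order $d\log n$, where $n$ is the number of observations.
- For one parameter, Ming, Shen and Wang [15] removed that term. They proved that $\Pr(\sup_{0\le\theta\le1}\prod_j(1-\theta+\theta E_j)\ge y)\le1/y$ for independent $E_j\ge0$ of mean at most one. When $d=1$, their inequality gives a better tail bound for the likelihood ratio than ours.

A bound free of $n$ cannot be taken for granted. In logistic regression with $n\ge d\ge3$, the worst-case quantile has order $d\log(en/d)+\log(1/\alpha)$ [16].

We show that every linear Poisson model admits a bound that depends on $d$ alone. It is explicit, and it needs no condition on the filters, the intensities or the number of pixels. To our knowledge, no such bound was available for general linear models with $d\ge2$. The proof combines two known devices: the contraction of a convex body towards the maximizer, used by Blum and Kalai [17], and the averaging of Bayes factors over training samples [18]. The new observation is that contracting the parameter by a factor $s$ corresponds exactly to thinning the photons with probability $s$.

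Section 2 states the bounds and derives thresholds controlling the FPR. Section 3 treats samples of fixed size and denoising. Section 4 concludes, and all proofs are in the appendices.

## 2. Hypothesis testing at arbitrary count levels

Write $p_\mu$ for the probability mass function of the counts under intensity $\mu$. Put $|\mu|=\sum_i\mu_i$ and
$$D(\lambda,\mu)=\sum_i\Big(\lambda_i\log\frac{\lambda_i}{\mu_i}-\lambda_i+\mu_i\Big).$$
A logarithm multiplied by zero counts as zero, and $0/0=0$. Throughout, $d\ge1$, $0<t<1$ and $s=1-t$.

### 2.1. Likelihood ratios of linear models

Let $\mathcal M\subset\mathbb R_+^I$ be a nonempty set whose affine hull has dimension at most $d$. An example is a fixed background plus $d$ blurred sources of unknown flux. Define
$$W=\sup_{\mu\in\mathcal M}\log\frac{p_\mu(\mathbf v)}{p_\Lambda(\mathbf v)},\qquad
S_t=\sup_{\mu\in\mathcal M}\sum_i\Big[2v_i\log\Big(s+t\sqrt{\mu_i/\lambda_i}\Big)-t(\mu_i-\lambda_i)\Big].$$
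Concavity of the logarithm gives $tW\le S_t$.

**Theorem 1.** *For every $\Lambda\in\mathbb R_+^I$ and every such $\mathcal M$,*
$$\mathbb E\,e^{tW}\le\mathbb E\,e^{S_t}\le(1-t)^{-d}.\tag{1}$$

The proof is in Appendix A. The true intensity may lie inside $\mathcal M$, on its boundary or outside it.

The right side of (1) equals $\mathbb E\exp(t\chi^2_{2d}/2)$. Far in the tail, the number of degrees of freedom can be brought down to Wilks' value (proof in Appendix B).

**Theorem 2.** *There is a constant $C_d$, depending only on $d$, such that under the assumptions of Theorem 1*
$$\mathbb E\,e^{tW}\le C_d(1-t)^{-d/2}\qquad(0<t<1).\tag{2}$$
*Consequently $\Pr(W\ge x)\le eC_d\,x^{d/2}e^{-x}$ for $x>1$. The exponent $d/2$ in (2) cannot be lowered.*

### 2.2. Wavelet domain testing with an unknown background

Let $A$ be a real matrix with $d$ rows and with columns $a_i\in\mathbb R^d$, $i\in I$. We test
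$$H_0:\ A\Lambda=c\qquad\text{against}\qquad H_1:\ A\Lambda\ne c.$$
In denoising, the rows of $A$ are analysis wavelets and $c=0$. They may overlap and need not be orthogonal. The null hypothesis is composite, with possibly very many nuisance parameters. For 1D Bi-Haar filters away from the borders, it contains every nonnegative quadratic trend.

The deviance and Pearson's minimum chi-square statistic are
$$G^2=2\min_{\mu\ge0,\ A\mu=c}D(\mathbf v,\mu),\qquad X^2=\min_{\mu\ge0,\ A\mu=c}\sum_i\frac{(v_i-\mu_i)^2}{\mu_i}.$$
With $\Theta=\{\theta\in\mathbb R^d:1+\theta\cdot a_i\ge0\text{ for all }i\}$, we also define
$$T_t=\sup_{\theta\in\Theta}\Big\{2\sum_iv_i\log\Big(s+t\sqrt{1+\theta\cdot a_i}\Big)-t\,\theta\cdot c\Big\},\qquad Y_t=\frac{1+t}{t}\,T_t.\tag{3}$$
We call $Y_t$ the *modified deviance*. Computing it is a concave maximization in $d$ variables and involves no background estimate.

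**Theorem 3.** *For every $\Lambda\in\mathbb R_+^I$ satisfying $H_0$:*

(i) $\mathbb E\,e^{tG^2/2}\le\mathbb E\,e^{T_t}\le(1-t)^{-d}$, *and* $\mathbb E\,e^{tG^2/2}\le C_d(1-t)^{-d/2}$.

(ii) $\mathbb E X^2\le d$. *Equality holds when $A$ is the identity and all intensities are positive. The exponent $d$ in the bound on $\mathbb E\,e^{T_t}$, $0<t<1$, cannot be lowered.*

(iii) *Let $A$ be fixed of rank $d$, and let $\Lambda=\tau\Lambda^0$ and $c=A\Lambda$, with $\Lambda^0$ strictly positive. For fixed $t$, as $\tau\to\infty$, $Y_t-G^2\to0$ in probability and both statistics converge in law to $\chi^2_d$.*

The proof is in Appendix C. By (ii), the textbook count of degrees of freedom is an exact upper bound on the mean of Pearson's statistic, however sparse the data.

### 2.3. Thresholds for a prescribed FPR

**Corollary 4.** *Let $0<\alpha<1$ and $x=\log(1/\alpha)$. Set*
$$t=\frac{\sqrt{2x}}{\sqrt{2x}+\sqrt{3d}},\qquad\kappa=d+\sqrt{6dx}+2x.\tag{4}$$
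*For every $\Lambda$ satisfying $H_0$,*
$$\Pr(Y_t\ge\kappa)\le\alpha\qquad\text{and}\qquad\Pr\big(G^2\ge2(d+\sqrt{2dx}+x)\big)\le\alpha.$$

For an exact $\chi^2_d$ variable, the Laurent–Massart threshold is $d+2\sqrt{dx}+2x$ [19]. Validity at all count levels thus changes its middle constant from $2$ to $\sqrt6$, which raises that threshold by less than 10%. Both thresholds exceed the exact Gaussian quantile, most visibly for small $d$ (Table 1).

*Table 1. Thresholds for $\alpha=10^{-3}$.*

| $d$ | 1 | 4 | 16 | 64 |
|---|---|---|---|---|
| $\kappa$, valid for all intensities | 21.3 | 30.7 | 55.6 | 129.3 |
| Laurent–Massart bound for $\chi^2_d$ | 20.1 | 28.3 | 50.8 | 119.9 |
| Exact $\chi^2_d$ quantile | 10.8 | 18.5 | 39.3 | 104.7 |

Since $T_t$ is convex in $c$, the values of $c$ that are not rejected form a convex confidence region for $A\Lambda$, with coverage at least $1-\alpha$.

### 2.4. Summary of the block tests

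Fix a wavelet transform and a partition of its detail coefficients into blocks before seeing the data.

**Algorithm 1.** Block testing with an unknown background.

1. Compute the wavelet transform of $\mathbf v$.
2. For each block, let $A$ contain its $d$ analysis wavelets. Compute $Y_t$ from (3) and (4), with $c=0$.
3. Set the block to zero if $Y_t<\kappa$.
4. Invert the transform and take the positive part.

A block whose true coefficients vanish is kept with probability at most $\alpha$. With $m$ blocks, using $\alpha/m$ controls the family-wise error rate. Also, $(1-t)^de^{T_t}$ has mean at most one under $H_0$. The e-BH procedure [20], which requires only this property, therefore controls the false discovery rate however the blocks overlap in space.

## 3. Further results

### 3.1. Samples of fixed size

The argument behind Theorem 1 uses only independence and concavity.

**Theorem 5.** *Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex. Let $X_1,\dots,X_n$ be independent random continuous concave functions from $\Theta$ to $[0,\infty)$, with $\mathbb EX_j(\theta)\le1$ for all $j$ and $\theta$. Then*
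$$\mathbb E\sup_{\theta\in\Theta}\prod_jX_j(\theta)^t\le\mathbb E\sup_{\theta\in\Theta}\prod_j\Big(s+t\sqrt{X_j(\theta)}\Big)^2\le(1-t)^{-d}.$$
*In particular, for $x>0$,*
$$\Pr\Big(\sup_\theta\sum_j\log X_j(\theta)\ge d+\sqrt{2dx}+x\Big)\le e^{-x}.$$

This covers the likelihood ratio for the weights of a mixture of $d+1$ arbitrary known densities. Disjoint supports give back the theorem of [11].

Taking $X_j(\theta)=1+\theta\cdot Z_j$, with $\mathbb EZ_j=0$, covers the dual empirical likelihood for $d$ moment conditions. Here $\theta$ is restricted so that $X_j\ge0$ on a known support. At a fixed sample size, this removes the term $d\log n$ present in the time-uniform bounds of [14].

### 3.2. Exact minimax denoising in a linear model

Let $K\subset\mathbb R_+^I$ be a closed convex cone of dimension $d$ that contains a strictly positive vector. With $d\mu$ denoting Lebesgue measure on its span, set
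$$\hat\Lambda=\frac{\int_K\mu\,p_\mu(\mathbf v)\,d\mu}{\int_Kp_\mu(\mathbf v)\,d\mu}.\tag{5}$$

**Theorem 6.** *For every $\Lambda\in\mathbb R_+^I$,*
$$\mathbb E\,D(\Lambda,\hat\Lambda)\le\inf_{b\in K}D(\Lambda,b)+d.\tag{6}$$
*Moreover,*
$$\inf_{\tilde\Lambda}\ \sup_{\Lambda\in K}\ \mathbb E\sum_i\frac{(\tilde\lambda_i-\lambda_i)^2}{\tilde\lambda_i}=d,\tag{7}$$
*where the infimum runs over all nonnegative estimators and is attained by $\hat\Lambda$.*

The Pearson loss in (7) differs from the normalized error used in [1] by having the estimate in the denominator. For $K=\mathbb R_+^I$, the estimator is $v_i+1$, and the upper bounds are Poisson versions of the classical analysis of Laplace's rule (see [21]). Theorem 6 shows that they persist for every such cone, with the number of pixels replaced by $d$.

### 3.3. Denoising with regular wavelets

Let $\psi_1,\dots,\psi_N\in\mathbb R^I$ be any dictionary. It may consist of smooth synthesis wavelets, or of their images under a known blur.

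**Theorem 7.** *There is an estimator $\tilde\Lambda$ with the following property. For every $\Lambda\in\mathbb R_+^I$, every $0\le k\le N$, and every $b\in\mathbb R_+^I$ that is a constant plus a linear combination of $k$ dictionary elements,*
$$\mathbb E\,D(\Lambda,\tilde\Lambda)\le D(\Lambda,b)+2k\log(N/k)+6k+4.$$

The model selection bounds of [22, 23] control the weaker Hellinger loss. Here the same divergence appears on both sides, the leading constant is one, and the remainder does not depend on the intensities. The estimator averages over all subsets of the dictionary, so it is not a fast algorithm. Theorems 6 and 7 are proved in Appendix D.

## 4. Conclusion

For linear Poisson models, the dimension alone controls the upper tail of the likelihood ratio at every count level. Blocks of coefficients of any wavelet can therefore be tested at a guaranteed FPR without knowing the background.

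Two limitations remain. Our constant $C_d$ is too large for practical use, so the explicit thresholds rest on Theorem 1. Also, nuisance parameters are free of cost in Theorem 3 because the alternative is unrestricted. For two nested parametric linear models, Theorem 1 charges the dimension of the larger one.

## Appendix A. Proofs of Theorems 1 and 5

**Proof of Theorem 1.** We begin with three reductions.

First, a pixel with $\lambda_i=0$ has $v_i=0$ almost surely. Deleting it does not decrease $S_t$ or $W$, and does not increase the dimension. So we assume that all $\lambda_i>0$.

Second, enlarge $\mathcal M$ to the intersection of its affine hull with $\mathbb R_+^I$. By monotone convergence, it is enough to treat the intersection of this set with a large cube. So we assume that $\mathcal M$ is compact and convex.

Third, replace $\mathcal M$ by $(1-\varepsilon)\mathcal M+\varepsilon\Lambda$. The expression defining $S_t$ is continuous in $\mu$, so Fatou's lemma recovers the claim as $\varepsilon\downarrow0$. So we assume that all elements of $\mathcal M$ are strictly positive.

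Let $d\mu$ be Lebesgue measure on the affine hull of $\mathcal M$, or unit mass if $\mathcal M$ is a point. For $\tau>0$ and a count vector $\mathbf u$, put
$$L_\tau(\mu;\mathbf u)=e^{-\tau(|\mu|-|\Lambda|)}\prod_i(\mu_i/\lambda_i)^{u_i},\qquad Q_\tau(\mathbf u)=\int_{\mathcal M}L_\tau(\mu;\mathbf u)\,d\mu\in(0,\infty).$$
Given $\mathbf v$, draw independent $u_i\sim\mathrm{Bin}(v_i,s)$ and set $\mathbf w=\mathbf v-\mathbf u$. Unconditionally, $\mathbf u$ and $\mathbf w$ are independent Poisson vectors with intensities $s\Lambda$ and $t\Lambda$.

For $\mu,b\in\mathcal M$, the binomial theorem gives
$$\mathbb E\big[L_s(\mu;\mathbf u)L_t(b;\mathbf w)\mid\mathbf v\big]=L_1(s\mu+tb;\mathbf v).$$
The map $\mu\mapsto s\mu+tb$ sends $\mathcal M$ into itself, with Jacobian $s^{\dim\mathcal M}\ge s^d$. Integrating over $\mu$ therefore yields
$$\mathbb E\big[Q_s(\mathbf u)L_t(b;\mathbf w)\mid\mathbf v\big]\le s^{-d}Q_1(\mathbf v).$$
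By the conditional Cauchy–Schwarz inequality,
$$\Big(\mathbb E\big[L_t(b;\mathbf w)^{1/2}\mid\mathbf v\big]\Big)^2\le s^{-d}\,\mathbb E\Big[\frac{Q_1(\mathbf v)}{Q_s(\mathbf u)}\,\Big|\,\mathbf v\Big].\tag{A.1}$$
The left side equals
$$e^{-t(|b|-|\Lambda|)}\prod_i\Big(s+t\sqrt{b_i/\lambda_i}\Big)^{2v_i}.$$
The right side of (A.1) does not depend on $b$, so it bounds $e^{S_t}$.

Finally, $L_1(\mu;\mathbf v)=L_s(\mu;\mathbf u)L_t(\mu;\mathbf w)$ and $\mathbb EL_t(\mu;\mathbf w)=1$. Independence gives $\mathbb E[Q_1(\mathbf v)\mid\mathbf u]=Q_s(\mathbf u)$. Hence the right side of (A.1) has expectation $s^{-d}$. ∎

**Proof of Theorem 5.** The first inequality is the weighted arithmetic–geometric mean inequality. For the second, we may assume $X_j>0$, by passing to $(1-\varepsilon)X_j+\varepsilon$ and using Fatou's lemma.

For $R\subset[n]=\{1,\dots,n\}$, put $L_R=\prod_{j\in R}X_j$ and $Q(R)=\int_\Theta L_R$, integrating in the affine hull of $\Theta$. Let $R$ contain each index with probability $s$, independently of each other and of the data. Concavity gives
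$$\mathbb E_R\big[L_R(\theta)L_{R^c}(b)\big]=\prod_j\big(sX_j(\theta)+tX_j(b)\big)\le L_{[n]}(s\theta+tb).$$
Integrating over $\theta$ and applying Cauchy–Schwarz as above, we obtain
$$\sup_{b\in\Theta}\prod_j\Big(s+t\sqrt{X_j(b)}\Big)^2\le s^{-d}\,\mathbb E_R\frac{Q([n])}{Q(R)}.$$
For each fixed $R$, independence gives $\mathbb E[Q([n])\mid(X_j)_{j\in R}]\le Q(R)$. This proves the second inequality.

For the tail bound, write $y=t/s$. The trapezoidal rule for $\int_0^y(1+z)^{-1}dz$ gives
$$\log\frac1s=\log(1+y)\le\frac{y(2+y)}{2(1+y)}.\tag{A.2}$$
By Markov's inequality, $\sup_\theta\sum_j\log X_j(\theta)$ reaches $t^{-1}(x+d\log(1/s))$ with probability at most $e^{-x}$. By (A.2), this level is at most $x+x/y+d+dy/2$. Choose $y=\sqrt{2x/d}$. ∎

## Appendix B. Proof of Theorem 2

Constants $C_d$ may change from line to line. Put $H(\mu,\nu)^2=\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2$. Then $H$ is a metric, $H^2$ is jointly convex, $H^2\le D$, and
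$$\sum_{\mathbf v}\sqrt{p_\mu(\mathbf v)p_\nu(\mathbf v)}=e^{-H(\mu,\nu)^2/2}.$$

Let $K\subset\mathbb R_+^I$ be compact and convex, of dimension at most $d$ and $H$-diameter at most $r$. By John's theorem there are affine coordinates $\theta\mapsto\mu(\theta)$ on its affine hull in which $B\subset K\subset dB$, where $B$ is the Euclidean unit ball. We call $\gamma=\mu(0)$ the center of $K$.

A coordinate with $\gamma_i=0$ vanishes on all of $K$. For the other coordinates, write $\mu_i(\theta)=\gamma_i(1+f_i(\theta))$ with $f_i$ linear. Then
$$|f_i(\theta)|\le\|\theta\|,\qquad\sum_i\gamma_if_i(\theta)^2\le6r^2\|\theta\|^2.\tag{B.1}$$
The first bound expresses positivity on $B$. The second follows on $B$ from $f^2\le(1+\sqrt2)^2(\sqrt{1+f}-1)^2$ for $|f|\le1$, and extends by homogeneity.

The main step is a covering bound with exponent exactly $d$. Related bounds appear in [24] for a Dubiner-type metric and in [25] for the local entropy of mixtures. The use of volume products to count cells is borrowed from polytope approximation [26].

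**Lemma B.1.** *If $r\ge1$, then $K$ is covered by at most $C_dr^d$ compact convex subsets of $H$-diameter at most $10$.*

*Proof.* We may assume that $\dim K=d$, and we work in the coordinates above. Put $K_j=(1-2^{-j})K$ and $F(\theta)=D(\mu(\theta),\gamma)$. In the interior of $K$,
$$\nabla F(\theta)\cdot u=\sum_i\gamma_if_i(u)\log(1+f_i(\theta)).$$
On $K_j$ with $j\ge1$, we have $1+f_i\ge2^{-j}$, hence $|\log(1+f_i)|\le2j|f_i|$. Cauchy–Schwarz and (B.1) give
$$\|\nabla F\|\le12jdr^2\quad\text{on }K_j.\tag{B.2}$$

Let $J\ge1$ be the least integer with $2^J\ge r^2$, so that $2^J\le2r^2$. By convexity of $H^2$, each $\theta\in K$ is within $H$-distance $1$ of $(1-2^{-J})\theta$. Choose a maximal set $\{\theta_a\}\subset K_J$ with mutual $H$-distances greater than $4$. The $H$-balls in $K$ of radius $5$ about these points are convex and cover $K$. It remains to count them.

Define
$$g_a(\theta)=D(\mu(\theta),\mu(\theta_a))=F(\theta)-F(\theta_a)-\nabla F(\theta_a)\cdot(\theta-\theta_a),$$
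$$U_a=\{\theta\in K:g_a(\theta)\le1\},\qquad V_a=\nabla F(\theta_a)+\big\{w:|w\cdot(\theta-\theta_a)|\le1\text{ for all }\theta\in U_a\big\}.$$
The convex bodies $U_a$ are disjoint because $H^2\le D$.

By John's theorem, there is a centered ellipsoid $\mathcal E$ such that $U_a$ contains a translate of $\mathcal E$ and $U_a-\theta_a\subset2d\,\mathcal E$. Thus $V_a$ contains a translate of $(2d)^{-1}\mathcal E^\circ$, and
$$\operatorname{vol}U_a\cdot\operatorname{vol}V_a\ge(2d)^{-d}(\operatorname{vol}B)^2.\tag{B.3}$$

Let $y=\nabla F(\theta_a)+w\in V_a$ and $\theta\in K$. By convexity of $g_a$, the point $\theta_a+(\theta-\theta_a)/\max(1,g_a(\theta))$ lies in $U_a$. Hence $w\cdot(\theta-\theta_a)\le1+g_a(\theta)$, that is,
$$F(\theta)\ge F(\theta_a)+y\cdot(\theta-\theta_a)-1.\tag{B.4}$$

The sets $V_a$ are also disjoint. Indeed, suppose that $y\in V_a\cap V_b$ with $a\ne b$. Apply (B.4) for both indices at $m=(\theta_a+\theta_b)/2$ and add. This gives the contradiction
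$$2\ge F(\theta_a)+F(\theta_b)-2F(m)=D(\mu(\theta_a),\mu(m))+D(\mu(\theta_b),\mu(m))\ge\tfrac12H(\mu(\theta_a),\mu(\theta_b))^2>8.$$

Let $j(a)\le J$ be the least $j\ge1$ for which $U_a$ meets $K_j$. Fix $a$ with $j(a)=j$, a point $\theta'\in U_a\cap K_j$, and $y\in V_a$. The definitions give $F(\theta')\le F(\theta_a)+y\cdot(\theta'-\theta_a)+2$. With (B.4), we get
$$F(\theta)\ge F(\theta')+y\cdot(\theta-\theta')-3\qquad(\theta\in K).$$
The ball $\theta'+2^{-j-1}B$ lies in $K_{j+1}$. Move from $\theta'$ by $2^{-j-1}$ in the direction of $y$ and use (B.2). This gives
$$\|y\|\le3\cdot2^{j+1}+12(j+1)dr^2\le36jdr^2.$$

So the sets $V_a$ with $j(a)=j$ have total volume at most $C_d(jr^2)^d$. The corresponding sets $U_a$ have total volume at most $\operatorname{vol}(K\setminus K_{j-1})\le C_d2^{-j}$. By (B.3) and Cauchy–Schwarz,
$$\#\{a:j(a)=j\}\le C_d\sum_{j(a)=j}\sqrt{\operatorname{vol}U_a\operatorname{vol}V_a}\le C_d\,2^{-j/2}j^{d/2}r^d.$$
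Summing over $j$ proves the lemma. ∎

**Lemma B.2.** *Suppose that $K$ has $H$-diameter at most $10$ and center $\gamma$. Put $\bar p=\sup_{\mu\in K}p_\mu$. For $s\le1/4$,*
$$\sum_{\mathbf v}\bar p(\mathbf v)^t\,p_\Lambda(\mathbf v)^s\le C_d\,e^{-sH(\gamma,\Lambda)^2}.$$

*Proof.* The function $\bar p$ vanishes wherever $p_\gamma$ does. Elsewhere,
$$\log\frac{p_{\mu(\theta)}}{p_\gamma}\le\xi(\theta):=\sum_i(v_i-\gamma_i)f_i(\theta).$$
The function $\xi$ is linear in $\theta$. On $K$, it is therefore bounded by its maximum over the vertices of the centered cube of side $2d$. At each vertex, (B.1) gives
$$\mathbb E_\gamma e^{2\xi(\theta)}=\exp\sum_i\gamma_i\big(e^{2f_i(\theta)}-1-2f_i(\theta)\big)\le C_d.$$
Hence $\mathbb E_\gamma(\bar p/p_\gamma)^2\le C_d$. Since $\bar p\ge p_\gamma$ and $4s\le1$, the Cauchy–Schwarz and Jensen inequalities give
$$\sum_{\mathbf v}\bar p^{\,t}p_\Lambda^s\le C_d\big(\mathbb E_\gamma(p_\Lambda/p_\gamma)^{2s}\big)^{1/2}\le C_d\big(\mathbb E_\gamma(p_\Lambda/p_\gamma)^{1/2}\big)^{2s}=C_de^{-sH(\gamma,\Lambda)^2}.\qquad∎$$

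**Proof of Theorem 2.** For $s>1/4$, (2) follows from Theorem 1. Let $s\le1/4$. As in Appendix A, we may take $\mathcal M$ compact and convex.

For $j\ge0$, cover $\mathcal M_j=\{\mu\in\mathcal M:H(\mu,\Lambda)\le2^j\}$ by at most $C_d2^{jd}$ sets from Lemma B.1. For $j\ge1$, keep only the sets that meet $\mathcal M_j\setminus\mathcal M_{j-1}$. The retained sets cover $\mathcal M$, and those at level $j$ have centers at distance at least $(2^{j-1}-10)_+$ from $\Lambda$. Lemma B.2 gives
$$\mathbb E\,e^{tW}\le C_d\sum_{j\ge0}2^{jd}\exp\big(-s(2^{j-1}-10)_+^2\big)\le C_ds^{-d/2}.$$
The tail bound is Markov's inequality with $s=1/x$.

For sharpness, take $d$ pixels, $\mathcal M=\mathbb R_+^d$, and let all intensities tend to infinity. Then $2W$ converges in law to $\chi^2_d$, so $\liminf\mathbb E\,e^{tW}\ge(1-t)^{-d/2}$ for each $t$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** The objectives defining $G^2$ and $X^2$ are convex. They extend to finite convex functions on the open set where $\mu_i>0$ for every $i$ with $v_i>0$, the terms with $v_i=0$ being linear. Almost surely, $\Lambda$ is a feasible point of this set. All constraints are affine, so Lagrange duality holds [27, Theorem 28.2]. Minimizing each Lagrangian separately in each $\mu_i\ge0$ gives
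$$\tfrac12G^2=\sup_{\theta\in\Theta}\Big\{\sum_iv_i\log(1+\theta\cdot a_i)-\theta\cdot c\Big\},\tag{C.1}$$
$$X^2=\sup_{\theta\in\Theta}\Big\{2\sum_iv_i\Big(\sqrt{1+\theta\cdot a_i}-1\Big)-\theta\cdot c\Big\}.\tag{C.2}$$

(i) Let $\mathcal M$ consist of the vectors $\mu_i=\lambda_i(1+\theta\cdot a_i)$, $\theta\in\Theta$. Its dimension is at most $d$. Under $H_0$, these vectors satisfy $|\mu|-|\Lambda|=\theta\cdot c$. For this model, (C.1) and (3) show that $W=G^2/2$ and $S_t=T_t$ almost surely. Apply Theorems 1 and 2.

(ii) For $z\ge0$, the quantity $t^{-1}\log(1-t+tz)$ increases to $z-1$ as $t\downarrow0$. By (C.2), $0\le T_t/t\uparrow X^2$. Jensen's inequality and monotone convergence give
$$\mathbb EX^2\le\liminf_{t\downarrow0}t^{-1}\log\mathbb E\,e^{T_t}\le d.$$
If $A$ is the identity and all intensities are positive, then $X^2=\sum_{i=1}^d(v_i-\lambda_i)^2/\lambda_i$, which has mean $d$. The last display then excludes any smaller exponent.

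(iii) Put $\Sigma=\sum_i\lambda_i^0a_ia_i^{\mathsf T}$, which is positive definite. The vector $z=(A\mathbf v-c)/\sqrt\tau$ converges in law to $\mathcal N(0,\Sigma)$. We have
$$2\log\big(s+t\sqrt{1+u}\big)=tu-\tfrac14t(1+t)u^2+O(|u|^3).$$
With $\theta=h/\sqrt\tau$, the objectives in (3) and (C.1) are therefore
$$t\,h\cdot z-\tfrac14t(1+t)\,h^{\mathsf T}\Sigma h+o_P(1)\qquad\text{and}\qquad h\cdot z-\tfrac12h^{\mathsf T}\Sigma h+o_P(1),$$
uniformly for bounded $h$. Both objectives are concave and vanish at $h=0$. With probability close to one they are negative on a sufficiently large sphere, and their suprema are then attained inside it. Thus $Y_t$ and $G^2$ both equal $z^{\mathsf T}\Sigma^{-1}z+o_P(1)$. ∎

**Proof of Corollary 4.** Put $y=t/s$, so that $(1+t)/t=2+1/y$. By Theorem 3(i) and Markov's inequality,
$$\Pr\Big(Y_t\ge(2+1/y)\big(x+d\log(1+y)\big)\Big)\le e^{-x}.$$
By (A.2),
$$(2+1/y)\log(1+y)\le\frac{(1+2y)(2+y)}{2(1+y)}\le1+\frac{3y}2.$$
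The level above is therefore at most $d+2x+x/y+3dy/2$. The choice (4) corresponds to $y=\sqrt{2x/(3d)}$, for which this equals $\kappa$. The bound for $G^2$ follows from Theorem 3(i) by the calculation that ends Appendix A. ∎

## Appendix D. Proofs of Theorems 6 and 7

**Proof of Theorem 6.** Write $\mu^{\mathbf v}=\prod_i\mu_i^{v_i}$ and
$$Z(\mathbf v)=\int_K\mu^{\mathbf v}e^{-|\mu|}\,d\mu\in(0,\infty).$$
With $\mathbf e_i$ the $i$th unit vector, $\hat\lambda_i(\mathbf v)=Z(\mathbf v+\mathbf e_i)/Z(\mathbf v)$.

Since $K$ is a cone, $\int_K\mu^{\mathbf v}e^{-a|\mu|}d\mu=a^{-|\mathbf v|-d}Z(\mathbf v)$ for $a>0$. Differentiating at $a=1$ gives
$$|\hat\Lambda|=|\mathbf v|+d.\tag{D.1}$$

For $b\in K$ and $\varepsilon\ge0$, we have $K+\varepsilon b\subset K$. Hence
$$\int_K(\mu+\varepsilon b)^{\mathbf v}e^{-|\mu|-\varepsilon|b|}\,d\mu\le Z(\mathbf v),$$
with equality at $\varepsilon=0$. The right derivative at zero is thus nonpositive:
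$$\sum_{i:\,v_i>0}v_ib_i\frac{Z(\mathbf v-\mathbf e_i)}{Z(\mathbf v)}\le|b|.$$
The Poisson identity $\mathbb E[v_if(\mathbf v-\mathbf e_i)]=\lambda_i\mathbb Ef(\mathbf v)$, valid for $f\ge0$, now gives
$$\mathbb E\sum_i\frac{\lambda_ib_i}{\hat\lambda_i}\le|b|.\tag{D.2}$$

If $D(\Lambda,b)<\infty$, the inequality $\log z\le z-1$ yields
$$D(\Lambda,\hat\Lambda)-D(\Lambda,b)\le\sum_i\frac{\lambda_ib_i}{\hat\lambda_i}-|\Lambda|+|\hat\Lambda|-|b|.$$
By (D.1) and (D.2), the right side has mean at most $d$. This proves (6).

The Pearson loss of $\hat\Lambda$ is $|\hat\Lambda|-2|\Lambda|+\sum_i\lambda_i^2/\hat\lambda_i$. For $\Lambda\in K$, its mean is at most $d$, by (D.1) and by (D.2) with $b=\Lambda$.

For the lower bound in (7), fix $\Lambda^0$ in the relative interior of $K$; it is strictly positive. Consider $\Lambda=\tau\Lambda^0+\sqrt\tau\,h$, with $h$ in a bounded subset of the span of $K$ and integer $\tau\to\infty$. The counts are sufficient for $\tau$ independent observations from a regular $d$-parameter model, whose Fisher norm at $\Lambda^0$ is $\|h\|_0^2=\sum_ih_i^2/\lambda_i^0$.

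Fix $M>0$. If the Pearson loss of $\tilde\Lambda$ is at most $M$, then $\tilde\lambda_i=\tau\lambda_i^0(1+o(1))$, uniformly. In all cases the loss is therefore at least
$$(1-o(1))\min\big(M,\ \|\tilde\Lambda-\Lambda\|_0^2/\tau\big).$$
Projecting $\tilde\Lambda$ orthogonally onto the span of $K$ can only decrease this norm. The Hájek–Le Cam local asymptotic minimax theorem [28, Theorem 8.11] then bounds the minimax risk below by $\mathbb E\min(M,\chi^2_d)$. Let $M\to\infty$. ∎

**Proof of Theorem 7.** We aggregate the estimators (5) by the progressive mixture rule of Barron, Catoni and Yang (see [29]).

For $m\subset\{1,\dots,N\}$ of size $k$, let $K_m$ be the cone of nonnegative vectors in the span of the constant vector and $(\psi_j)_{j\in m}$. Its dimension is at most $k+1$. Put $\pi_m=2^{-k-1}\binom Nk^{-1}$, so that $\sum_m\pi_m\le1$.

Give each photon an independent uniform time in $[0,1]$. The pixels then carry independent Poisson processes of rates $\lambda_i$. Let $\mu^m$ be twice the estimator (5) for $K_m$, computed from the photons in $[0,1/2]$. It is strictly positive. By (6) and homogeneity of $D$,
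$$\mathbb E\,D(\Lambda,\mu^m)\le D(\Lambda,b)+2(k+1)\qquad(b\in K_m).\tag{D.3}$$

Let $\mathbf w(\tau)$ count the photons in $(1/2,1/2+\tau]$. Define
$$M_\tau=\sum_m\pi_m(\mu^m)^{\mathbf w(\tau)}e^{-\tau|\mu^m|},\qquad\bar\mu_\tau=\frac1{M_\tau}\sum_m\pi_m(\mu^m)^{\mathbf w(\tau)}e^{-\tau|\mu^m|}\,\mu^m,$$
and set $\tilde\Lambda=2\int_0^{1/2}\bar\mu_\tau\,d\tau$.

Write $\mathbb E'$ for expectation given the photons in $[0,1/2]$. The process $\log M_\tau$ decreases at rate $|\bar\mu_\tau|$ between photons, and jumps by $\log\bar\mu_{\tau-,i}$ at a photon in pixel $i$. Since $M_0\le1$, for every $m$ we have
$$\mathbb E'\int_0^{1/2}\Big(\sum_i\lambda_i\log\bar\mu_{\tau,i}-|\bar\mu_\tau|\Big)d\tau\ \ge\ \mathbb E'\log M_{1/2}\ \ge\ \log\pi_m+\frac12\Big(\sum_i\lambda_i\log\mu_i^m-|\mu^m|\Big).$$
Convexity of $D(\Lambda,\cdot)$ now gives
$$\mathbb E'D(\Lambda,\tilde\Lambda)\le D(\Lambda,\mu^m)+2\log(1/\pi_m).$$
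Combine this with (D.3) and $\binom Nk\le(eN/k)^k$. The remainder is at most
$$2k\log(eN/k)+2(k+1)(1+\log2)\le2k\log(N/k)+6k+4.$$
Averaging $\tilde\Lambda$ over the auxiliary times removes the randomization without increasing the risk. ∎
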